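# Continuous Repair of a PCA Forecasting Loss: Error Correction and a Sharp Component Threshold

Claude

*Autonomous unpublished manuscript*

## Abstract

With all components retained, Time-o1 scores a residual $r\in\mathbb R^H$ by $\|Ur\|_1$, where $U$ is a PCA basis. A recent audit shows that averaging the bases of several channels can erase this signal. We determine the cost of repairing it, for $H\ge3$. We allow any loss $\|Ar\|_1$ with $M$ components that is positive on nonzero residuals and continuous in the positive-definite channel covariances. We compare it with the PCA loss on identical channels, in the worst case over covariances with fixed, distinct eigenvalues. Exact agreement is possible if and only if $M\ge2H-1$ for odd $H$, or $M\ge2H-2$ for even $H$. For $M=H$, the optimal multiplicative distortion is exactly $H$ whenever a Hadamard matrix of order $H$ exists, and plain MAE attains it. For fixed $\delta>0$ and $(1+\delta)H\le M\le(2-\delta)H$, the optimum is $\Theta_\delta(\sqrt H)$, an order attained by a transform that ignores the data.

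## 1 Introduction

Two channels may have the same temporal covariance and still receive no supervision from their shared PCA loss. Time-o1 (Wang et al., 2025) adds a PCA-transformed absolute error to MSE, and its shared-basis mode averages the bases fitted to individual channels. Anonymous (2027, Proposition 7) observes that $U$ and $-U$ are equally valid bases whose average is zero. Channelwise projection avoids this cancellation by giving up the shared transform.

We ask whether a better shared transform exists. A natural candidate is the PCA basis of the pooled covariance. It has full rank, and its loss is unaffected by signs and channel order. However, that loss is discontinuous at repeated eigenvalues, where an arbitrarily small change in the data can rotate the basis. Smoothing the discontinuity must either alter the PCA loss or add components. One might hope to confine the alteration to nearly repeated eigenvalues, or to add only a few components. We rule out both possibilities.

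Our results concern full-rank absolute-error transforms with $H\ge3$ whose loss is continuous in the covariances. Distortion is measured in the worst case over PCA bases. We prove three main results:

- **An exact limit for square transforms.** At Hadamard horizons, including $96$, $192$, $336$, and $720$, no square rule approximates the PCA loss better than plain MAE. At other horizons the gain is at most a factor of two.
- **A sharp threshold for exact repair.** Reproducing the PCA loss at a fixed set of distinct eigenvalues requires exactly $H+2\lfloor(H-1)/2\rfloor$ components. At $H=96$, this is $190$.
- **Nearly matching bounds below the threshold.** For $M\le(2-\delta)H$, continuous adaptation improves on the best fixed transform by at most a factor $O_\delta(\sqrt{\log H})$. The factor is $O_\delta(1)$ if also $M\ge(1+\delta)H$.

## 2 Loss properties and the repair problem

Fix a horizon $H\ge3$, a channel count $D\ge1$, and a component count $M=H+m$ with $m\ge0$.

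**Every error should produce a correction.** Each subgradient $g$ of $\ell(r)=\|Ar\|_1$ satisfies $\langle g,r\rangle=\ell(r)$. Thus $-g$ decreases squared error to first order at every nonzero residual exactly when $A$ has rank $H$. This is the audit's error-correction criterion, applied to the auxiliary loss in residual space. Define

$$\mathcal V=\{A\in\mathbb R^{M\times H}:\operatorname{rank}A=H\},\qquad \mathcal N_M=\{\,r\mapsto\|Ar\|_1:A\in\mathcal V\,\}.$$

**Nearby data should give nearby losses.** Give $\mathcal N_M$ the topology of pointwise convergence, which for norms coincides with locally uniform convergence. A *continuous rule* is a continuous map $\Phi$ from $D$-tuples of positive-definite covariances to $\mathcal N_M$.

Only the loss must be continuous. Rows of its matrix may change sign, exchange places, split into parallel rows, or merge.

**Identical channels should recover their PCA loss.** Fix a positive diagonal matrix $\Lambda$ with distinct entries. For $U\in O(H)$, the covariance $\Sigma_U=U^\top\Lambda U$ has PCA loss $\|Ur\|_1$. We compare norms by their distortion

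$$\operatorname{dist}(\ell,\ell')=\max_{r\ne0}\frac{\ell(r)}{\ell'(r)}\cdot\max_{r\ne0}\frac{\ell'(r)}{\ell(r)}.$$

Distortion equals one exactly for proportional norms, and a common invertible change of variables preserves it. The best achievable distortion is

$$\kappa(H,M)=\inf_\Phi\ \max_{U\in O(H)}\operatorname{dist}\big(\Phi(\Sigma_U,\dots,\Sigma_U),\ \|U\cdot\|_1\big).$$

All bounds on $\kappa$ below hold for every $D$ and $\Lambda$. In particular, the eigenvalue gaps may be arbitrarily large.

## 3 Square transforms: Plain MAE is nearly optimal

**Proposition 1 (Square distortion).** *For $H\ge3$, we have $H/2\le\kappa(H,H)\le H$. If a Hadamard matrix of order $H$ exists, then $\kappa(H,H)=H$, and the constant rule $\ell(r)=\|r\|_1$ is optimal.*

A continuous square rule can be deformed to a constant rule. As $U$ varies, this forces the rotation between the rule's transform and $U$ to take every value in $O(H)$. One such value has uniformly small entries, and a trace inequality converts this into distortion. Appendix A gives the proof.

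## 4 Additional components: A sharp threshold for exact repair

Define

$$M_{\rm crit}=H+2\left\lfloor\frac{H-1}2\right\rfloor=\begin{cases}2H-1,&H\text{ odd},\\2H-2,&H\text{ even}.\end{cases}$$

**Proposition 2 (Sharp component threshold).** *Let $H\ge3$.*

1. *If $H\le M<M_{\rm crit}$, then $\kappa(H,M)\ge8/5$.*
2. *If $M\ge M_{\rm crit}$ and $\gamma>0$, there is a continuous rule, invariant under channel permutations, that equals the PCA loss of $\bar\Sigma=D^{-1}\sum_d\Sigma_d$ whenever all eigenvalue gaps of $\bar\Sigma$ are at least $\gamma$. In particular, $\kappa(H,M)=1$, and this value is attained.*

**An explicit repair uses $2H-1$ components.** Write $r=(r_1,r'')$. As the smallest gap closes, increase $\varphi$ from $0$ to $\pi/2$ in

$$\|U(r_1,\cos\varphi\; r'')\|_1+\sin\varphi\,\|r''\|_1 .$$

At the endpoint, the first $H$ rows are parallel and contribute $\|Ue_1\|_1|r_1|$. Reducing this coefficient to one reaches MAE, which no longer depends on $U$. The loss remains at least $\|r\|_2$ throughout. For even $H$, a degree argument saves one more component (Appendix C).

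**Proposition 3 (Distortion below the threshold).** *For $H\ge3$ and $H\le M=H+m<M_{\rm crit}$,*

$$\kappa(H,M)\ \ge\ \frac{(M_{\rm crit}-M)^2}{288\,H\,(1+\sqrt m)}.$$

*For $1\le m\le H$, a constant rule has distortion at most $CH\sqrt{\log(eM/m)/m}$, where $C$ is an absolute constant.*

For fixed $\delta>0$ and $M\le(2-\delta)H$, the lower bound has order $H/\sqrt{m+1}$ as $H$ grows. If also $m\ge\delta H$, both bounds have order $\sqrt H$. The upper bound follows directly from the theorem of Kashin (1977) and Garnaev & Gluskin (1984).

**Low distortion forces low dimension.** Express the rule in the coordinates of the true PCA basis. The matrices representing these losses carry a nonzero cohomology class of degree about $(H^2-m^2)/2$. If all have small distortion, we can deform them, without losing rank, into sums of a sparse matrix and a low-rank matrix. That set has too few dimensions to carry the class. Appendix B develops this argument.

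## 5 Extending the bounds to averaging and standardization

**Averaging creates the obstruction even when no channel has repeated eigenvalues.** Time-o1 takes fitted bases as inputs. We can therefore require continuity only in those bases, provided that channels are treated equally.

**Proposition 4 (Symmetric averaging).** *Let $H\ge3$ and $H\le M<M_{\rm crit}$. Suppose that $D$ has a prime factor larger than $M$, or that $D$ exceeds a constant $D_0(H)$. Every continuous $\Phi:O(H)^D\to\mathcal N_M$ that is invariant under channel permutations satisfies*

$$\max_U\operatorname{dist}\big(\Phi(U,\dots,U),\|U\cdot\|_1\big)\ge\max\left\{\frac85,\ \frac{(M_{\rm crit}-M)^2}{288H(1+\sqrt m)}\right\}.$$

For these $D$, the threshold is again sharp: apply Proposition 2(2) to $\Sigma_{U_1},\dots,\Sigma_{U_D}$. The prime condition covers the dimensions of the Traffic benchmark, with $H=96$ and $D=862=2\cdot431$.

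**Standardization saves at most two components.** Time-o1 standardizes horizon coordinates, so its PCA is applied to correlation matrices. These have a restricted set of eigenbases.

**Proposition 5 (Correlation matrices).** *For each $H\ge5$, there is a compact set $\mathcal S$ of positive-definite correlation matrices with distinct eigenvalues such that the following holds. If $H\le M<M_{\rm crit}-2$, every continuous rule defined on tuples of positive-definite correlation matrices has distortion at least*

$$\max\left\{\frac85,\ \frac{(M_{\rm crit}-2-M)^2}{800H(1+\sqrt m)}\right\}$$

*from the PCA loss at some input $(\Sigma,\dots,\Sigma)$ with $\Sigma\in\mathcal S$.*

By Proposition 2(2), $M_{\rm crit}$ components suffice for exact agreement on $\mathcal S$. Appendix D proves both extensions.

## 6 Related work

The cancellation example of Anonymous (2027) concerns one averaging formula. Our bounds cover all continuous full-rank replacements. Ellis (2013) shows that topology forces singularities in data-analytic operations, including plane fitting by principal components. Dym et al. (2024) prove that continuous canonicalization is impossible for several group actions and restore continuity with weighted frames. These are the closest precedents for both the obstruction and its repair by redundancy. Weighted frames count whole group elements. We count individual components of a loss, obtain the exact threshold, and bound the approximation error below it.

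The divisibility argument in Proposition 4 adapts Eckmann's (1954) obstruction to symmetric means. Knudsen & Weinberger (2024) show that weighted choices, which can merge, may evade classical topological lower bounds. This possibility is why we need an invariant of the loss itself. Pontryagin classes of complementary bundles are established obstructions to immersions (Chern & Simons, 1974). Ballas et al. (2026) use characteristic classes of complements to obstruct equal-norm Parseval frames.

Lemma 2 uses the duality and random-sign method of Dor (1975). The count of parameters in sparse-plus-low-rank matrices in Lemma 3 is familiar from matrix rigidity (Valiant, 1977).

## 7 Scope and conclusion

A shared absolute-error transform can be continuous, correct every error, and reproduce the PCA loss at separated eigenvalues. Doing so requires almost twice the original number of components. With at most $(2-\delta)H$ components, a fixed transform is nearly optimal.

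These are worst-case statements about the auxiliary loss with all PCA components retained. They do not bound forecasting error, and an MSE anchor supplies its own correction signal. Truncated PCA and restricted families such as Toeplitz covariances are not covered. The constant in Proposition 3 makes that bound informative only at long horizons. Its logarithmic gap, the distortion when $0<M_{\rm crit}-M=o(H)$, and the remaining channel counts in Proposition 4 are open.

## References

Anonymous. Auditing structured forecasting losses: Error correction and exact-fit optimality. Submission to ICLR, 2027.

S. A. Ballas, F. Karabatman, T. Needham, and C. Shonkwiler. The equal norm Grassmannian: Topology and applications to frame fields. arXiv:2610.38669, 2026.

A. Borel. Sur la cohomologie des espaces fibrés principaux et des espaces homogènes de groupes de Lie compacts. *Annals of Mathematics*, 57, 1953.

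G. E. Bredon. *Introduction to Compact Transformation Groups*. Academic Press, 1972.

S.-S. Chern and J. Simons. Characteristic forms and geometric invariants. *Annals of Mathematics*, 99, 1974.

L. E. Dor. On projections in $L_1$. *Annals of Mathematics*, 102, 1975.

N. Dym, H. Lawrence, and J. W. Siegel. Equivariant frames and the impossibility of continuous canonicalization. In *ICML*, 2024.

B. Eckmann. Räume mit Mittelbildungen. *Commentarii Mathematici Helvetici*, 28, 1954.

S. P. Ellis. Singularity of data analytic operations. arXiv:1307.7624, 2013.

A. Garnaev and E. Gluskin. The widths of a Euclidean ball. *Doklady Akademii Nauk SSSR*, 277, 1984.

B. S. Kashin. Diameters of some finite-dimensional sets and classes of smooth functions. *Izvestiya Akademii Nauk SSSR, Seriya Matematicheskaya*, 41, 1977.

B. Knudsen and S. Weinberger. Analog category and complexity. arXiv:2401.15667, 2024.

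M. Mimura and H. Toda. *Topology of Lie Groups, I and II*. American Mathematical Society, 1991.

E. H. Spanier. *Algebraic Topology*. McGraw-Hill, 1966.

L. G. Valiant. Graph-theoretic arguments in low-level complexity. In *MFCS*, 1977.

H. Wang, L. Pan, Z. Chen, X. Chen, Q. Dai, L. Wang, H. Li, and Z. Lin. Time-o1: Time-series forecasting needs transformed label alignment. In *NeurIPS*, 2025.

## A Matrix representations and the square case

Write $|B|_1=\sum_{ij}|B_{ij}|$, and let $\|B\|_{1\to1}$ be the largest $\ell_1$ norm of a column of $B$.

### A.1 The matrices that represent a loss

Let $\Gamma$ be the group of signed permutations of the $M$ rows. For a compact metric space $X$ and a continuous family $\ell:X\to\mathcal N_M$, set

$$E(\ell)=\{(x,A)\in X\times\mathbb R^{M\times H}:\|A\cdot\|_1=\ell_x\}.$$

This set is closed, and $\|Ae_i\|_1=\ell_x(e_i)$ is bounded, so it is compact. Let $\pi:E(\ell)\to X$ and $\alpha:E(\ell)\to\mathcal V$ be the projections.

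**Lemma 1 (Contractible ambiguity).** *Every fiber of $E(\ell)/\Gamma\to X$ is contractible. If $M=H$, then $\pi$ is a covering map.*

*Proof.* Merge parallel rows to write $\ell_x(r)=\sum_{i=1}^q|\langle v_i,r\rangle|$, with nonzero, pairwise nonparallel $v_i$. The hyperplanes $v_i^\perp$ form the set where $\ell_x$ is not differentiable, and the gradient jumps by $\pm2v_i$ across $v_i^\perp$. Hence $\ell_x$ determines the $v_i$ up to sign and order. In any representing matrix, each nonzero row is $\pm tv_i$ with $t>0$, and the coefficients belonging to each $i$ sum to one.

Sort the coefficients for each $i$ and pad them with zeros to length $M$. This is a continuous bijection from the compact fiber onto the following set: $q$ nonincreasing nonnegative sequences, each summing to one, with at most $M$ positive entries in total. It is therefore a homeomorphism. Moving every sequence linearly to $(1,0,\dots,0)$ creates no new positive entry and contracts the set.

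If $M=H$, full rank forces $q=H$, so each fiber is a point and $E(\ell)/\Gamma\to X$ is a homeomorphism. The finite group $\Gamma$ acts freely on invertible matrices, so $\pi$ is a covering. □

### A.2 Proof of Proposition 1

For orthogonal $U$, both $\|U\|_{1\to1}$ and $\|U^\top\|_{1\to1}$ are at most $\sqrt H$. Thus MAE has distortion at most $H$.

For the lower bound, restrict a continuous rule to identical channels with covariance in $X=\operatorname{conv}\{\Sigma_U:U\in O(H)\}$. A covering of a convex set has a section. By Lemma 1, the rule therefore has a continuous representing matrix $A(\Sigma)$ on $X$.

Let $W(U)$ be the orthogonal polar factor of $B(U)=A(\Sigma_U)U^\top$. Contracting $X$ shows that $W$ is homotopic to $U\mapsto W_0U^\top$ for a fixed orthogonal $W_0$. This is a homeomorphism of the closed manifold $O(H)$, so $W$ is surjective by degree theory.

Fix $Q\in O(H)$ and put $\mu=\max_{ij}|Q_{ij}|$. For some $U$, we have $B=B(U)=QP$ with $P$ positive definite. Then

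$$\operatorname{tr}P=\operatorname{tr}(Q^\top B)\le\mu H\|B\|_{1\to1},\qquad \operatorname{tr}P^{-1}=\operatorname{tr}(B^{-1}Q)\le\mu H\|B^{-1}\|_{1\to1}.$$

Since $\operatorname{tr}P\cdot\operatorname{tr}P^{-1}\ge H^2$, the distortion at $U$ is $\|B\|_{1\to1}\|B^{-1}\|_{1\to1}\ge\mu^{-2}$. A normalized Hadamard matrix has $\mu^{-2}=H$. The orthogonal discrete cosine matrix has $\mu^{-2}\ge H/2$ for every $H$. □

## B Lower bounds with additional components

### B.1 A cohomological invariant of continuous losses

Let $\mathsf H^*$ denote Čech cohomology with coefficients in a field $F$, either $\mathbb Q$ or $\mathbb F_p$ with $p>M$. Then $|\Gamma|=2^MM!$ is invertible in $F$. We use three published facts.

- **(F1) Vietoris–Begle** (Spanier, 1966, §6.9). A continuous surjection of compact Hausdorff spaces with contractible fibers induces isomorphisms in Čech cohomology, over $F$ and over $\mathbb Z$.
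- **(F2) Transfer** (Bredon, 1972, §III.7). If $\Gamma$ acts on a compact Hausdorff space $E$, pullback identifies $\mathsf H^*(E/\Gamma)$ with the invariant classes in $\mathsf H^*(E)$. For an integral class $z$, the sum $\sum_{g\in\Gamma}g^*z$ is the pullback of an integral class.
- **(F3) Orthogonal groups** (Borel, 1953; Mimura & Toda, 1991). The cohomology suspensions of the Pontryagin classes give classes $x_k\in\mathsf H^{4k-1}(SO(N))$, for $0<2k<N$, compatible with the standard inclusions. For odd $N$, $\mathsf H^*(SO(N))$ is the exterior algebra on these classes. For every $N$, the class $x_k$ is pulled back from $SO(N)/SO(m)$ when $m<2k<N$.

Fix an odd $n\le H$ with $m<n-1$. Embed $G=SO(n)$ in $O(H)$ as the upper-left block. Below, $k$ ranges over the nonempty set of integers with $m<2k<n$.

Let $J\in\mathcal V$ consist of $I_H$ followed by $m$ zero rows. By polar decomposition, the component of $J$ in $\mathcal V$ deformation retracts onto $SO(M)J\cong SO(M)/SO(m)$. By (F3), there is $\xi_k\in\mathsf H^{4k-1}(\mathcal V)$ that pulls back to $x_k$ along the map $G\to\mathcal V$, $U\mapsto JU$.

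We can choose $\xi_k$ invariant under $O(M)$. The connected group $SO(M)$ acts trivially on cohomology, so it suffices to treat the reflection $\eta$ of the last row. If $m=0$, then $\eta$ exchanges the two components of $\mathcal V$, and we define $\xi_k$ on the second by symmetry. If $m\ge1$, replace $\xi_k$ by $(\xi_k+\eta^*\xi_k)/2$. Its pullback to $G$ is unchanged because $\eta JU=JU$.

By Lemma 1, (F1), and (F2), $\pi^*$ is an isomorphism from $\mathsf H^*(X)$ onto the $\Gamma$-invariant classes of $E(\ell)$. Hence there is a unique class $c_k(\ell)\in\mathsf H^{4k-1}(X)$ with

$$\pi^*c_k(\ell)=\alpha^*\xi_k. \tag{1}$$

Uniqueness shows that $c_k$ commutes with pullback of families. It therefore vanishes for any family that factors through a compact convex set. If $\ell_x=\|A(x)\cdot\|_1$ for a continuous matrix $A(x)$, pulling (1) back along $x\mapsto(x,A(x))$ gives $c_k(\ell)=A^*\xi_k$.

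### B.2 Deforming matrices of small distortion

In both lemmas, $E$ is a compact metric space, and $B:E\to\mathcal V$ is continuous with $\operatorname{dist}(\|B\cdot\|_1,\|\cdot\|_1)\le K$ everywhere. Dividing by $\|B\|_{1\to1}$ preserves the homotopy class, so we assume

$$K^{-1}\|r\|_1\le\|Br\|_1\le\|r\|_1 . \tag{2}$$

**Lemma 2 (Near isometries).** *If $K<8/5$, then $B^*\xi_k=0$.*

*Proof.* For independent uniform signs $\varepsilon_i$, we first show that

$$\mathbb E\Big|\sum_i\varepsilon_iv_i\Big|\le\tfrac34\|v\|_\infty+\tfrac14\|v\|_1. \tag{3}$$

By symmetry, assume $v_1\ge\dots\ge v_H\ge0$. On this cone the left side is sublinear and the right side is linear. It suffices to check the extreme rays, which requires $\mathbb E|S_j|\le(j+3)/4$ for a sum $S_j$ of $j$ signs. For odd $j$, take expectations in $|S_j|\le(S_j^2+3)/4$, which holds for all odd integers. For even $j$, use $\mathbb E|S_j|=\mathbb E|S_{j-1}|$.

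Let $\lambda$ be a probability vector. Apply (2) to $r_i=\varepsilon_i\lambda_i$, take expectations, and use (3) in each row:

$$\tfrac58<K^{-1}\le\tfrac34\sum_j\max_i\lambda_i|B_{ji}|+\tfrac14 .$$

Thus the sum over $j$ exceeds $1/2$. For $P\in\mathbb R^{H\times M}$, the minimax theorem gives

$$\max_{\|P\|_{1\to1}\le1}\ \min_i\,(PB)_{ii}=\min_\lambda\sum_j\max_i\lambda_i|B_{ji}|>\tfrac12 .$$

The conditions $(PB)_{ii}>1/2$ are open in $B$ and convex in $P$. A partition of unity therefore supplies a continuous $P$ on $E$ that satisfies them all and has $\|P\|_{1\to1}\le1$.

Because $\|Be_i\|_1\le1$, every row of $P$ has an entry of magnitude above $1/2$. Every column has at most one such entry. Define

$$B'_{ji}=\frac{\operatorname{sign}(P_{ij})\,(|P_{ij}|-\frac12)_+}{\sum_{l}(|P_{il}|-\frac12)_+}.$$

The matrix $B'$ is continuous on $E$. Its columns have disjoint supports and unit $\ell_1$ norm, so $\|B'r\|_1=\|r\|_1$. Also, $(PB')_{ii}>1/2$.

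For $B_t=(1-t)B+tB'$, each column of $PB_t$ has $\ell_1$ norm at most one and diagonal entry above $1/2$. Strict diagonal dominance makes $PB_t$ invertible, so $B_t\in\mathcal V$. Hence $B$ is homotopic to a map into the matrices representing the single norm $\|\cdot\|_1$. On that set $\xi_k$ vanishes, by (1) with $X$ a point. □

**Lemma 3 (Dimension reduction).** *The map $B^*$ vanishes in every degree $d$ with $d^2>32KHM^2(1+\sqrt m)$.*

*Proof.* Let $B^+=(B^\top B)^{-1}B^\top$ and $\Pi=BB^+$. The orthogonal projection $I-\Pi$ has rank $m$, so

$$|\Pi|_1\le M+M\|I-\Pi\|_F=M(1+\sqrt m).$$

By (2), $|B|_1\le H$ and $|B^+|_1\le K|\Pi|_1\le KM(1+\sqrt m)$. Put

$$L=\sqrt{KHM(1+\sqrt m)},\qquad T=\frac12\left(\frac LH\,B+\frac HL\,(B^+)^\top\right).$$

Then $|T|_1\le L$. Each singular value of $T$ has the form $(s+s^{-1})/2$ with $s>0$, so it is at least one. Since $T$ equals $B$ times a positive-definite matrix, the segment from $B$ to $T$ lies in $\mathcal V$.

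Fix $\tau>0$, and obtain $R$ by clipping each entry of $T$ to $[-\tau,\tau]$. Then $T-R$ has at most $L/\tau$ nonzero entries, and $\|R\|_F^2\le\tau L$. Obtain $R'$ by clipping the singular values of $R$ at $1/2$. Then $\operatorname{rank}(R-R')\le4\tau L$. Both clipping operations are metric projections onto convex sets, so they are continuous.

For $0\le t\le1$, all singular values of $T-tR'$ are at least $1/2$. Thus $B$ is homotopic within $\mathcal V$ to

$$T-R'=(T-R)+(R-R').$$

Let $Z\subset\mathcal V$ consist of the full-rank sums of a matrix with at most $L/\tau$ nonzero entries and a matrix of rank at most $4\tau L$. This set is semialgebraic, and

$$\dim Z\le L/\tau+4\tau L(M+H).$$

Choosing $\tau=1/(2\sqrt{M+H})$ gives $(\dim Z)^2\le16L^2(M+H)\le32KHM^2(1+\sqrt m)$. Up to homotopy, $B$ factors through $Z$, whose cohomology vanishes above its dimension. □

### B.3 From the invariant to distortion

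In $\mathsf H^*(G)$, write $\equiv$ for equality modulo sums of products of positive-degree classes. Let $\Delta:G\to G^j$ be the diagonal. Let $\iota_i:G\to G^j$ include the $i$th factor, with the identity in the other factors. For a positive-degree class $z$ on $G^j$, the Künneth theorem gives

$$\Delta^*z\equiv\sum_{i=1}^j\iota_i^*z. \tag{4}$$

Apply (4) to the pullback of $x_k$ along $(U,W)\mapsto UW^\top$, which is constant on the diagonal. This shows that transposition sends $x_k$ to a class $\equiv-x_k$.

**Lemma 4 (Distortion criterion).** *Let $\ell:G\to\mathcal N_M$ be continuous, with $c_k(\ell)\not\equiv x_k$ whenever $m<2k<n$. Then*

$$\max_{U\in G}\operatorname{dist}(\ell_U,\|U\cdot\|_1)\ge\max\left\{\frac85,\ \frac{(n-m-1)^2(n+m)^2}{128\,HM^2(1+\sqrt m)}\right\}.$$

*Proof.* Let $K$ be the left side, and set $\tilde\ell_U(r)=\ell_U(U^\top r)$. Each $\tilde\ell_U$ has distortion at most $K$ from $\|\cdot\|_1$.

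Apply (4) to the class $c_k$ of the family $(U,W)\mapsto\ell_U(W^\top\cdot)$. Its first restriction is $\ell$. Its second has the continuous representation $A_0W^\top$, where $A_0$ represents $\ell_I$. The matrix $A_0$ is joined in $\mathcal V$ to $J$ or $\eta J$, so the second restriction has class $\equiv-x_k$. Therefore

$$c_k(\tilde\ell)\equiv c_k(\ell)-x_k\equiv t_kx_k\qquad\text{with }t_k\ne0 .$$

Replacing each of these $x_k$ by $c_k(\tilde\ell)$ gives another system of exterior generators for $\mathsf H^*(G)$. In particular, $\prod_kc_k(\tilde\ell)\ne0$. Since $\pi^*$ is injective, (1) yields $\alpha^*\prod_k\xi_k\ne0$ on $E(\tilde\ell)$.

Lemma 2, applied with $B=\alpha$, now gives $K\ge8/5$. With $b=\lfloor m/2\rfloor$, the product has degree

$$\sum_{k=b+1}^{(n-1)/2}(4k-1)=\frac{n(n-1)}2-b(2b+1)\ge\frac{(n-m-1)(n+m)}2 .$$

Lemma 3 gives the other bound. □

**Proof of Proposition 2(1) and Proposition 3.** Take $F=\mathbb Q$, and let $n$ be the largest odd integer at most $H$. Then $n-m-1=M_{\rm crit}-M>0$. For a continuous rule $\Phi$, the family $\ell_U=\Phi(\Sigma_U,\dots,\Sigma_U)$ factors through $\operatorname{conv}\{\Sigma_U\}$. Thus $c_k(\ell)=0$, and Lemma 4 applies. Since $n+m\ge M-1\ge2M/3$, it gives both lower bounds.

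For the upper bound, we use the theorem of Kashin (1977) and Garnaev & Gluskin (1984): for $1\le m<M$, there is a subspace of $\mathbb R^M$ of codimension $m$ on which $\|y\|_2\le\omega\|y\|_1$, where $\omega=C_0\sqrt{\log(eM/m)/m}$ and $C_0$ is absolute. Let the columns of $A$ be an orthonormal basis of this subspace. For every orthogonal $U$,

$$\|Ar\|_1\le\sqrt M\,\|r\|_2\le\sqrt M\,\|Ur\|_1,\qquad \|Ur\|_1\le\sqrt H\,\|r\|_2\le\omega\sqrt H\,\|Ar\|_1 .$$

The distortion is at most $\omega\sqrt{MH}$, which is at most $\sqrt2\,\omega H$ when $m\le H$. □

## C Exact repair at the threshold

We prove Proposition 2(2). Adding zero rows reduces the claim to $M=M_{\rm crit}$.

**From a contraction to a rule.** Let $\mathcal F$ be $O(H)$ modulo row signs. It suffices to construct a homotopy $h_t:\mathcal F\to\mathcal N_M$ with $h_0(U)=\|U\cdot\|_1$ and $h_1$ constant.

Given such a homotopy, let $U$ be an eigenbasis of $\bar\Sigma$, ordered by eigenvalue, and let $g$ be its smallest eigenvalue gap. Output $h_t(U)$ with $t=(1-g/\gamma)_+$. Where $g>0$, the class of $U$ in $\mathcal F$ is unique and continuous. As $g\to0$, compactness of $\mathcal F$ gives uniform convergence of $h_t$ to the constant $h_1$. The rule is therefore well defined and continuous everywhere.

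**Removing all but one or two coordinates.** Let $q=1$ for odd $H$ and $q=2$ for even $H$. Write $r=(r',r'')$ with $r'\in\mathbb R^q$. For $0\le\varphi\le\pi/2$, the loss

$$\|U(r',\cos\varphi\;r'')\|_1+\sin\varphi\,\|r''\|_1$$

is represented by a matrix with $2H-q=M_{\rm crit}$ rows and orthonormal columns. It remains to contract the family of norms $r'\mapsto\|U(r',0)\|_1$ on $\mathbb R^q$ using $H$ rows. For $q=1$, move the coefficient $\|Ue_1\|_1$ linearly to one.

**Encoding planar norms by polynomials.** Let $H\ge4$ be even, and identify $r'$ with a complex number. For $w$ in $Y=\{w\in\mathbb C^H\setminus\{0\}:\sum_jw_j=0\}$, define

$$\nu_w(r')=\sum_{j=1}^H|\operatorname{Re}(\bar z_jr')|,\qquad z_j^2=w_j .$$

This expression is continuous in $w$ and independent of the choice of square roots. It is a norm. Otherwise the $z_j$ would lie on one real line, placing the $w_j$ on one ray, which is impossible in $Y$.

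Let $e:Y\to\mathbb C^{H-1}\setminus\{0\}$ list the elementary symmetric polynomials of degrees $2,\dots,H$. This map is onto, and $\nu_w$ depends only on $e(w)$. The dependence is continuous because the multiset of roots of a monic polynomial is continuous in its coefficients.

Define $f:\mathcal F\to Y$ by $f(U)_j=(U_{j1}+iU_{j2})^2$. Its coordinates sum to zero because the first two columns of $U$ are orthonormal. Moreover, $\nu_{f(U)}(r')=\|U(r',0)\|_1$. It therefore suffices to show that $e\circ f$ is null-homotopic.

**The degree argument.** Both $Y$ and $\mathbb C^{H-1}\setminus\{0\}$ deformation retract onto spheres of dimension $2H-3$. Identify both with $S=S^{2H-3}$. The map $e$ extends to a proper holomorphic map that vanishes only at the origin and has $H!$ points in a generic fiber. Its degree on $S$ is thus $H!$, a multiple of four.

Complex conjugation $\sigma$ on $Y$ has degree $(-1)^{H-1}=-1$. We have $\sigma f(U)=f(UR)$ for $R=\operatorname{diag}(1,-1,-1,1,\dots,1)$. Right multiplication commutes with row signs, and $R$ is joined to $I$ in $SO(H)$. Hence $\sigma f\simeq f$.

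Consider $\psi:S\times S\to S$ given by $\psi(x,y)=2\langle x,y\rangle x-y$. Since $\dim S$ is odd, $\psi$ has degree $-1$ in $y$. Since $\psi(x,x)=x$, it has degree $2$ in $x$. Choose self-maps $a,b$ of $S$ with degrees $H!/4$ and $-H!/2$. Then $\psi(a,b)$ has degree $H!$, while $\psi(a\sigma,b)$ has degree zero. Self-maps of a sphere with equal degree are homotopic, so

$$e\circ f\ \simeq\ \psi(af,bf)\ \simeq\ \psi(a\sigma f,bf)\ \simeq\ \text{constant}.\qquad\square$$

## D Averaging and standardization

### D.1 Proof of Proposition 4

Let $n$ be the largest odd integer at most $H$, and restrict $\Phi$ to $G^D$. Put $\ell_U=\Phi(U,\dots,U)$ and $\ell'_U=\Phi(U,I,\dots,I)$. Channel symmetry and (4) give

$$c_k(\ell)\equiv D\,c_k(\ell').$$

If a prime $p>M$ divides $D$, take $F=\mathbb F_p$. Then $c_k(\ell)\equiv0$.

For large $D$, take $F=\mathbb Q$ and fix a positive integer $b$ such that every $b\xi_k$ comes from an integral class. By the integral parts of (F1) and (F2), so does $b|\Gamma|c_k(\ell')$. The integral cohomology of $G$ is finitely generated. Hence there is a positive integer $N$, depending only on $H$ and $M$, such that $c_k(\ell')\equiv t_kx_k$ with $t_k\in N^{-1}\mathbb Z$. If $D>N$, then $Dt_k\ne1$. Let $D_0(H)$ be the maximum of these integers $N$ over $H\le M<M_{\rm crit}$.

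In either case, $c_k(\ell)\not\equiv x_k$ for every $k$. Apply Lemma 4 with $n+m\ge2M/3$. □

### D.2 Proof of Proposition 5

Let $v=(e_2+\dots+e_H)/\sqrt{H-1}$ and $S_0=(e_1v^\top+ve_1^\top)/2$. The matrix $S_0$ has zero diagonal, and

$$S_0=U_0^\top\operatorname{diag}(0,\dots,0,\tfrac12,-\tfrac12)\,U_0$$

for some orthogonal $U_0$.

For symmetric $S$ of trace zero and orthogonal $Q$, the entries of $\operatorname{diag}(Q^\top SQ)$ sum to zero. At $(Q,S)=(I,S_0)$, the derivative of this vector in the tangent direction $e_1e_j^\top-e_je_1^\top$ is $(e_j-e_1)/\sqrt{H-1}$. For $2\le j\le H$, these vectors span the zero-sum subspace. The implicit function theorem gives a closed ball $\mathcal B$ of trace-zero symmetric matrices around $S_0$, and a continuous orthogonal $Q(S)$ on $\mathcal B$, such that

$$C(S)=I+Q(S)^\top S\,Q(S)$$

has unit diagonal. Shrink $\mathcal B$ so that every $C(S)$ is positive definite.

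Let $n$ be the largest odd integer at most $H-2$. Choose distinct $\lambda_1,\dots,\lambda_{H-2}$ with sum zero. For $U\in G$, put

$$S_U=U_0^\top U^\top\operatorname{diag}(\epsilon\lambda_1,\dots,\epsilon\lambda_{H-2},\tfrac12,-\tfrac12)\,UU_0 .$$

Since $G$ fixes the last two coordinates, $S_U=S_0+O(\epsilon)$ uniformly. Fix $\epsilon>0$ small enough that every $S_U$ lies in $\mathcal B$ and has distinct eigenvalues. Set $\mathcal S=\{C(S_U):U\in G\}$. A PCA basis of $C(S_U)$ is $UU_0Q(S_U)$.

Given a continuous rule $\Phi$, define

$$\ell_U(r)=\Phi\big(C(S_U),\dots,C(S_U)\big)\big(Q(S_U)^\top U_0^\top r\big).$$

By a change of variables, the rule's distortion at $C(S_U)$ equals $\operatorname{dist}(\ell_U,\|U\cdot\|_1)$. The family $\ell$ factors through the convex set $\mathcal B$, so $c_k(\ell)=0$. Finally, $n-m-1=M_{\rm crit}-2-M>0$ and $n+m\ge M-3\ge2M/5$. Lemma 4 gives the stated bound. □
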